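# Coding for Parallel Channels: A Short Proof of the Generalized DS2 Bound with Its Optimized Tilting Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Sason and Goldenberg extended the second Duman–Salehi (DS2) bound on the maximum-likelihood (ML) decoding error probability to binary linear codes sent over parallel memoryless binary-input output-symmetric (MBIOS) channels. In their model, each bit is assigned to a channel independently at random, and the receiver knows the assignment. They also described the tilting measures that minimize the bound on a constant-weight subcode. This paper gives a short, self-contained proof of their theorem. Hölder's inequality, applied to a whole block, gives the bound. Applied to a single letter, together with the arithmetic–geometric mean inequality, it gives the optimal tilting measures without calculus of variations. The argument also shows that the implicit equations for these measures have exactly one solution, which is the global minimizer. This holds for $0<\rho<1$ and weights strictly between zero and the block length, under a moment condition whose failure leaves nothing to optimize. The boundary cases are settled separately. The same two lemmas yield the 1961 Gallager bound for parallel channels and its optimal even tilting measures.

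*Index Terms:* Distance spectrum, DS2 bound, Hölder's inequality, linear codes, ML decoding, parallel channels, tilting measures.

# 1 Introduction

We consider a binary linear code whose bits travel over several channels of different quality. Punctured codes, retransmission schemes and multi-carrier systems all lead to this model. The ML decoding error probability can rarely be computed, so one looks for upper bounds that use only the distance spectrum of the code.

For a single channel, two such bounds are the 1961 Gallager bound [4] and the DS2 bound [3], which grew out of the 1965 Gallager bound [5]. Each contains a free function, called a tilting measure. Their relation was studied by Divsalar [2] and by Shamai and Sason [12]. Liu, Spasojević and Soljanin [7] carried the 1961 bound over to parallel channels by assigning the bits to the channels at random.

In [9], Sason and Goldenberg did the same for the DS2 bound. Their main result, [9, Theorem 1], consists of the bound and a system of equations for its optimal tilting measures. To obtain the bound, they fix an assignment and introduce its split weight enumerator. They then apply Jensen's inequality a second time, compute the distribution of the split weights, and evaluate two multinomial sums. To optimize the bound, they use calculus of variations with one Lagrange multiplier per channel. This gives first-order conditions, and it is not shown there that these have a solution or that a solution is a global minimum.

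A shorter route to the bound is known: the channel index can be regarded as part of the output. This view is used for interleaved fading channels in [11], and it underlies a second generalization of the DS2 bound in the journal version [10] of [9]. The optimization is still variational in these works, as it is in the later treatment [6, Appendix C].

This paper proves all of [9, Theorem 1] from one form of Hölder's inequality. The derivation of the bound is a condensed form of the shorter route just described, and its idea is not new. The main simplification is in the optimization. We introduce one scalar $k$ and minimize a single function of the tilting measures and $k$ in both orders. Each partial minimum is given by an elementary inequality, and the two conditions for equality are exactly the equations of [9]. Outside the boundary cases listed in Appendix A, this also proves existence, uniqueness and global optimality.

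The devices involved have close relatives in the theory of Rényi information. Lemma 1 below is the minimization behind Sibson's identity [14]. For one channel, the exchange of minima in Lemma 2 is a two-point analogue of the variational relations between the Augustin and Sibson informations (see [13, Theorem 1] and [8, Lemma 18]). We have not seen it applied to the DS2 bound. None of these results is assumed in the proofs.

Section 2 gives the model and the form of Hölder's inequality that we need. Section 3 proves the main theorem. Section 4, which the main theorem does not depend on, recovers the companion result [9, Theorem 2] on the 1961 Gallager bound. Section 5 is a summary, and Appendix A covers the boundary cases. The applications in [9] to attainable channel regions are not treated here.

# 2 Preliminaries

This section fixes the model and the notation, and states the inequality on which the analysis rests.

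## 2.1 System Model

There are $J$ independent MBIOS channels. The $j$-th has transition probabilities $p(y|x;j)$, $x\in\{0,1\}$, with $p(y|0;j)=p(-y|1;j)$. For continuous outputs, sums over $y$ stand for integrals, and functions that agree almost everywhere are identified.

The code $\mathcal C$ is binary and linear, of length $n$, and is either fixed or drawn from an ensemble. Let $A_h$ be its expected number of codewords of weight $h$. Bit $i$ is sent over channel $S_i$, where $S_1,\dots,S_n$ are i.i.d., independent of the code and the message, and $\Pr(S_i=j)=\alpha_j$. Channels with $\alpha_j=0$ are deleted. The ML decoder knows the $S_i$ and observes the outputs $Y_i$. Its block error probability $P_{\rm e}$ is averaged over the code, the assignment and the noise. Ties count as errors, so the bounds hold for every tie-breaking rule.

Suppose that $\underline x$ is sent, and negate the outputs at the positions where $x_i=1$. The new outputs are distributed as if $\underline 0$ had been sent, and the likelihood of $\underline x'$ becomes that of $\underline x'+\underline x$. Since adding $\underline x$ permutes $\mathcal C$, we may assume that $\underline 0$ is sent. The pairs $(Y_i,S_i)$ are then i.i.d. and independent of $\mathcal C$.

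For $h\ge1$, let $P_{{\rm e}|0}(h)$ be the probability that some codeword of weight $h$ is at least as likely as $\underline 0$. By the union bound,

$$P_{\rm e}\le\sum_{h=1}^n P_{{\rm e}|0}(h).\tag{1}$$

## 2.2 Tilting Measures

Let $(Y,S)$ be one of the pairs above, and let $\mathbf E_j$ denote expectation given $S=j$. Fix $\lambda\ge0$, $0<\rho\le1$, and probability distributions $\psi(\cdot;j)$, $j=1,\dots,J$, which are the tilting measures. Put

$$\ell(y;j)=\left(\frac{p(y|1;j)}{p(y|0;j)}\right)^{\lambda},\qquad L=\ell(Y;S),\qquad g=\frac{\psi(Y;S)}{p(Y|0;S)} .$$

Then $\mathbf E_j\,g\le1$ for every $j$. We call any non-negative random variable with this property *admissible*. The two sums that appear in the bound of [9] are

$$a(g)=\mathbf E\big[g^{1-\frac1\rho}\big]=\sum_{j}\alpha_j\sum_y\psi(y;j)^{1-\frac1\rho}\,p(y|0;j)^{\frac1\rho},\tag{2}$$

$$b(g)=\mathbf E\big[g^{1-\frac1\rho}L\big]=\sum_{j}\alpha_j\sum_y\psi(y;j)^{1-\frac1\rho}\,p(y|0;j)^{\frac{1-\lambda\rho}{\rho}}\,p(y|1;j)^{\lambda}.\tag{3}$$

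Here $y$ runs over the outputs that can occur, namely those with $p(y|0;j)>0$. We use the conventions $t^0=1$, $0\cdot\infty=0$, and $0^{-t}=\infty$ for $t>0$.

## 2.3 A Form of Hölder's Inequality

**Lemma 1.** Let $0<\rho\le1$, and let $X$ and $g$ be non-negative random variables with $\mathbf E g\le1$. Then

$$\big(\mathbf E X^\rho\big)^{1/\rho}\le\mathbf E\big[g^{1-\frac1\rho}X\big].\tag{4}$$

If $\rho<1$ and $0<\mathbf EX^\rho<\infty$, equality holds if and only if $g=X^\rho/\mathbf EX^\rho$ almost surely.

*Proof.* We may assume that $\rho<1$ and that the right side is finite. Then $g>0$ almost surely on $\{X>0\}$, and Hölder's inequality gives

$$\mathbf EX^\rho=\mathbf E\Big[g^{1-\rho}\big(g^{1-\frac1\rho}X\big)^\rho\Big]\le(\mathbf Eg)^{1-\rho}\Big(\mathbf E\big[g^{1-\frac1\rho}X\big]\Big)^\rho .$$

When $0<\mathbf EX^\rho<\infty$, equality in (4) means that $\mathbf Eg=1$ and that $g^{1-1/\rho}X$ is proportional to $g$. The latter says that $g$ is proportional to $X^\rho$. ∎

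# 3 The Generalized DS2 Bound for Parallel Channels

We apply Lemma 1 first to a block, to derive the bound, and then to a letter, to optimize it.

## 3.1 Derivation of the Bound

Let $L_i$ and $g_i$ be the values of $L$ and $g$ at $(Y_i,S_i)$. For a set of weights $\mathcal W\subseteq\{1,\dots,n\}$, put

$$T=\sum_{\underline x\in\mathcal C:\ {\rm wt}(\underline x)\in\mathcal W}\ \prod_{i:\,x_i=1}L_i,\qquad \Gamma=\prod_{i=1}^n g_i .$$

If a codeword with weight in $\mathcal W$ is at least as likely as $\underline 0$, its term in $T$ is at least $1$. Since $\mathbf E\Gamma=(\mathbf Eg)^n\le1$, Lemma 1 gives

$$\Pr(T\ge1)\le\mathbf ET^\rho\le\Big(\mathbf E\big[\Gamma^{1-\frac1\rho}T\big]\Big)^\rho=\Big(\sum_{h\in\mathcal W}A_h\,a(g)^{n-h}\,b(g)^h\Big)^\rho .\tag{5}$$

The last step is independence: for each codeword, a position holding $0$ contributes the factor $a(g)$, and a position holding $1$ contributes $b(g)$. The choice $\mathcal W=\{1,\dots,n\}$ bounds $P_{\rm e}$, and $\mathcal W=\{h\}$ bounds $P_{{\rm e}|0}(h)$.

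## 3.2 Optimization of the Tilting Measures

For the subcode of weight $h=\delta n$, we have to minimize $a(g)^{1-\delta}b(g)^\delta$. Let $H(\delta)=-\delta\ln\delta-(1-\delta)\ln(1-\delta)$, and for $k>0$ define

$$m_j(k)=\mathbf E_j(1+kL)^\rho,\qquad g_k=\frac{(1+kL)^\rho}{m_S(k)},\qquad F(k)=k^{-\delta}\sum_j\alpha_j\,m_j(k)^{1/\rho}.\tag{6}$$

The next lemma uses no property of the channels, so $L$ may be any non-negative random variable.

**Lemma 2.** Let $0<\rho<1$, $0<\delta<1$ and $0<\mathbf EL^\rho<\infty$. The equation

$$k=\frac{\delta}{1-\delta}\,\frac{a(g_k)}{b(g_k)}\tag{7}$$

has exactly one solution $k^*>0$, and $k^*$ minimizes $F$. The unique admissible minimizer of $a(g)^{1-\delta}b(g)^\delta$ is $g_{k^*}$, and the minimum equals $e^{-H(\delta)}F(k^*)$.

*Proof.* By Lemma 1, $a(g)$ and $b(g)$ are positive for every admissible $g$. We minimize

$$\Phi(g,k)=k^{-\delta}\big(a(g)+k\,b(g)\big)$$

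in both orders.

*Fixed $g$.* The weighted arithmetic–geometric mean inequality gives

$$\Phi(g,k)=(1-\delta)\frac{k^{-\delta}a(g)}{1-\delta}+\delta\,\frac{k^{1-\delta}b(g)}{\delta}\ \ge\ e^{H(\delta)}a(g)^{1-\delta}b(g)^\delta .\tag{8}$$

If $a(g)$ and $b(g)$ are finite, equality holds exactly at $k=\frac{\delta}{1-\delta}\frac{a(g)}{b(g)}$. Otherwise both sides are infinite.

*Fixed $k$.* Lemma 1, applied to $X=1+kL$ under each $\mathbf E_j$, gives

$$\Phi(g,k)=k^{-\delta}\sum_j\alpha_j\,\mathbf E_j\big[g^{1-\frac1\rho}(1+kL)\big]\ \ge\ F(k),\tag{9}$$

with equality exactly at $g=g_k$.

*Joint minimum.* The function $F$ is finite and continuous. It tends to infinity as $k\to0$ and as $k\to\infty$, because

$$F(k)\ge\max\Big\{k^{-\delta},\ k^{1-\delta}\sum_j\alpha_j(\mathbf E_jL^\rho)^{1/\rho}\Big\}.$$

So it attains its minimum at some $k^*$, and by (9) the pair $(g_{k^*},k^*)$ minimizes $\Phi$. By (8), the minimum of $a(g)^{1-\delta}b(g)^\delta$ is therefore $e^{-H(\delta)}F(k^*)$, and it is attained exactly by those $g$ that belong to a minimizing pair $(g,k)$. In such a pair each variable is optimal for the other, so equality holds in both (8) and (9). This says that $g=g_k$ and that $k$ solves (7).

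*Uniqueness.* It remains to see that (7) has only one solution. The function $F$ is differentiable, by dominated convergence and the bound $L(1+kL)^{\rho-1}\le(1+kL)^\rho/k$. If $k$ solves (7), then $\Phi(g_k,\cdot)$ lies above $F$, touches it at $k$, and is minimal there. Hence $F'(k)=0$.

On the other hand, for $k_1\ne k_2$,

$$\big(1+\sqrt{k_1k_2}\,L\big)^2\le(1+k_1L)(1+k_2L),$$

with strict inequality where $L>0$. Applying the Cauchy–Schwarz inequality to each $\mathbf E_j$, and then to the sum over $j$, gives $F(\sqrt{k_1k_2})^2<F(k_1)F(k_2)$. Thus $\ln F$ is strictly convex in $\ln k$, and $F$ has only one stationary point. ∎

To return to the tilting measures, write $\psi(y;j)=p(y|0;j)\,g_k$ and $\beta_j=1/m_j(k)$. Then (6) and (7) read

$$\psi(y;j)=\beta_j\,p(y|0;j)\big[1+k\,\ell(y;j)\big]^\rho,\tag{10}$$

$$k=\frac{\delta}{1-\delta}\cdot\frac{\sum_j\alpha_j\beta_j^{1-\frac1\rho}\sum_yp(y|0;j)\big[1+k\,\ell(y;j)\big]^{\rho-1}}{\sum_j\alpha_j\beta_j^{1-\frac1\rho}\sum_yp(y|0;j)\,\ell(y;j)\big[1+k\,\ell(y;j)\big]^{\rho-1}},\tag{11}$$

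$$\beta_j=\Big(\sum_yp(y|0;j)\big[1+k\,\ell(y;j)\big]^\rho\Big)^{-1}.\tag{12}$$

These are equations (42)–(44) of [9]. Each $\psi(\cdot;j)$ in (10) has total mass one, so it is also optimal among probability tilting measures.

## 3.3 Statement of the Main Result

Sections 3.1 and 3.2, together with Appendix A for the last item, prove the following.

**Theorem 1 (Generalized DS2 bound and its optimal tilting measures).** Let a binary linear code, or an ensemble of such codes, be sent over $J$ parallel MBIOS channels with the random assignment of Section 2.1. Let $\lambda\ge0$ and $0<\rho\le1$, and let $a$ and $b$ be the sums (2) and (3) for arbitrary probability tilting measures $\psi(\cdot;j)$.

1. The ML decoding error probability satisfies
$$P_{\rm e}\le\Big(\sum_{h=1}^nA_h\,a^{n-h}\,b^h\Big)^\rho .\tag{13}$$

2. For $1\le h\le n$ and $\delta=h/n$,
$$P_{{\rm e}|0}(h)\le A_h^\rho\big(a^{1-\delta}b^\delta\big)^{n\rho}.\tag{14}$$
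These bounds may be summed by (1), with $\lambda$, $\rho$ and $\psi$ chosen separately for each $h$.

3. Let $\rho<1$, $0<h<n$ and $0<\mathbf EL^\rho<\infty$. Then (11) and (12) have exactly one solution with $k>0$. The corresponding measures (10) are the unique minimizer of $a^{1-\delta}b^\delta$, and the minimal value of the bound (14) is
$$A_h^\rho\Big(e^{-H(\delta)}\min_{k>0}F(k)\Big)^{n\rho}.\tag{15}$$

4. If $\rho=1$, or if $\mathbf EL^\rho$ is zero or infinite, the bound (14) does not depend on $\psi$. Otherwise, for $h=n$, it is minimized by the limit of (10) and (12) as $k\to\infty$.

*Discussion.* This contains [9, Theorem 1]. The bound (13) is [9, Eq. (31)] without its non-negative term $h=0$, and (14) and (1) are Eqs. (35) and (34) there. The value $\rho=0$, which [9] also lists, has meaning only as a limit, and the bounds pass to that limit. In numerical work, (15) replaces the iteration between (11) and (12) by the minimization of one convex function of $\ln k$.

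# 4 The 1961 Gallager Bound for Parallel Channels

We now deduce [9, Theorem 2] from the same lemmas. In this section $0<\rho<1$, $s>0$ and $r=s(1-1/\rho)$. The omitted endpoints $r=0$ and $s=0$ give the union–Bhattacharyya bound and the trivial bound, and neither involves a tilting measure.

Write $p_x=p(y|x;j)$ and $\sum'=\sum_j\alpha_j\sum_y$. Outputs with $p_0=p_1=0$ are discarded, and every power of a vanishing transition probability is read as zero.

## 4.1 Connection to the DS2 Bound

For non-negative functions $f=f(y;j)$, put

$$G(t)=\sum\nolimits'p_0^{1-t}f^t,\qquad Z=\sum\nolimits'(p_0p_1)^{\frac{1-r}2}f^r ,$$

and assume that $0<G(s)<\infty$. The derivation of (5) used only $\mathbf Eg\le1$. We may therefore take $g=(f/p_0)^s/G(s)$ and $\lambda=(1-r)/2$, which is the substitution of [2], [12] and [9, Section 4.2]. It gives $a(g)=G(s)^{1/\rho-1}G(r)$ and $b(g)=G(s)^{1/\rho-1}Z$, so

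$$\Pr(T\ge1)\le\Big(\sum_{h\in\mathcal W}A_h\,G(r)^{n-h}Z^h\Big)^\rho G(s)^{n(1-\rho)} .\tag{16}$$

This is the bound of [7], in the form [9, Eq. (59)], without its leading factor between $1$ and $2$.

## 4.2 Optimization of the Even Tilting Measures

Let $\mathcal W=\{h\}$ and let $f$ be even in $y$. Scaling $f$ does not change (16), so take $G(s)=1$. Put

$$w=\tfrac12\big(p_0^{1-s}+p_1^{1-s}\big),\qquad u=\tfrac12\big(p_0^{1-r}+p_1^{1-r}\big),\qquad v=(p_0p_1)^{\frac{1-r}2},$$

and let $\varphi=wf^s$, $U=w^{1/\rho-1}u$ and $V=w^{1/\rho-1}v$. By the symmetry of the channels,

$$\sum\nolimits'\varphi=1,\qquad G(r)=\sum\nolimits'\varphi^{1-\frac1\rho}U,\qquad Z=\sum\nolimits'\varphi^{1-\frac1\rho}V .$$

We have to minimize $G(r)^{1-\delta}Z^\delta$ over even $\varphi\ge0$.

Values $s>1$ never help. Where $p_0p_1>0$, write $p_0=\mu e^{t}$ and $p_1=\mu e^{-t}$. Then

$$V=\mu^{1/\rho}\cosh\big((1-s)t\big)^{1/\rho-1},\qquad U=V\cosh\big((1-r)t\big).$$

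For fixed $\rho$, both are non-decreasing in $s\ge1$. Where $p_0p_1=0$, neither depends on $s$. So the same $\varphi$ does at least as well with $s=1$.

Let $s\le1$. Then $U^\rho\le\max(p_0,p_1)$, so $M=\sum'U^\rho$ is finite. Give the pair $(y,j)$ the probability $\alpha_jU^\rho/M$, and set $g=M\varphi/U^\rho$ and $L=v/u\in[0,1]$. On this probability space,

$$\mathbf Eg=1,\qquad a(g)=M^{-1/\rho}G(r),\qquad b(g)=M^{-1/\rho}Z .$$

Suppose that not all channels are noiseless, so that $\mathbf EL^\rho>0$. For $h<n$, Lemma 2 with a constant $S$ shows that the optimum is $\varphi\propto(U+kV)^\rho$ for some $k>0$. This function is even, and it corresponds to $f^s\propto\big((u+kv)/w\big)^\rho$. With $c=(1+k)/(2+k)$, this is, up to a constant factor,

$$f(y;j)=\left\{\frac{(1-c)\Big(p_0^{\frac{1-r}2}-p_1^{\frac{1-r}2}\Big)^2+2c\,(p_0p_1)^{\frac{1-r}2}}{p_0^{1-s}+p_1^{1-s}}\right\}^{\rho/s},\tag{17}$$

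which is [9, Eq. (74)]. For $h=n$, Lemma 1 with $X=L$ gives $\varphi\propto V^\rho$, which is (17) with $c=1$.

## 4.3 Statement of the Result

**Theorem 2 (1961 Gallager bound and its optimal even tilting measures).** In the model of Section 2.1, let $0<\rho<1$, $s>0$ and $r=s(1-1/\rho)$. For all non-negative $f$ with $0<G(s)<\infty$, the right side of (16) bounds $P_{\rm e}$ when $\mathcal W=\{1,\dots,n\}$, and it bounds $P_{{\rm e}|0}(h)$ when $\mathcal W=\{h\}$.

Suppose that not all channels are noiseless. For $s\le1$, the bound on $P_{{\rm e}|0}(h)$ is minimized over even $f$ by (17), for some $c\in(\frac12,1]$. No even $f$ with $s>1$ improves on the minimum for $s=1$ and the same $\rho$.

# 5 Summary

The generalized DS2 bound for randomly assigned parallel MBIOS channels is the single chain of inequalities (5). Its optimal tilting measures are read off from the conditions for equality in (8) and (9). Split weight enumerators, multinomial sums, Lagrange multipliers and variational derivatives are not needed. Under the hypotheses of Theorem 1(3), the proof also shows that the equations of Sason and Goldenberg determine a unique global optimum, whose value is (15). A change of the underlying probability space gives the corresponding optimization of the 1961 Gallager bound.

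# Appendix A

## Boundary Cases of Theorem 1

*The case $\rho=1$.* Here $a=1$ and $b=\mathbf EL$ for every $\psi$.

*The cases $\mathbf EL^\rho=0$ and $\mathbf EL^\rho=\infty$.* In the first, $L=0$ almost surely, so $b=0$ for every $\psi$. In the second, Lemma 1 gives $a\ge1$ and $b=\infty$ for every $\psi$. In neither case does (14) depend on $\psi$.

*The case $h=n$, with $\rho<1$ and $0<\mathbf EL^\rho<\infty$.* Equation (11) is undefined, and only $b$ has to be minimized. Lemma 1, applied to $X=L$ under each $\mathbf E_j$, gives

$$b\ge\sum_j\alpha_j(\mathbf E_jL^\rho)^{1/\rho}.$$

Equality holds if $\psi(y;j)=p(y|0;j)\,\ell(y;j)^\rho/\mathbf E_jL^\rho$ for those $j$ with $\mathbf E_jL^\rho>0$, and $\psi(y;j)=p(y|0;j)$ for the other $j$. By dominated convergence, this is the limit of (10) and (12) as $k\to\infty$.

*The case $h=0$.* This subcode has no competing codeword and contributes no error. Equation (11) gives $k=0$, hence $g=1$, which minimizes $a$ by Lemma 1 with $X=1$.
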